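# Limits of Hard-Soft Data Detection in Systems with Input Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proof that approximate message passing with input noise (AMPI) is individually optimal (IO) assumes that the IO decision on a symbol is a function of its posterior mean. Ghods, Jeon, Maleki, and Studer verified this *hard-soft assumption* for BPSK and asked whether it extends to other constellations. We answer this question for complex i.i.d. Gaussian channels with additive, signal-independent input noise of finite variance. For equiprobable symbols, with at least two users and two antennas, the assumption holds only for two points or three non-collinear points. It is false for QPSK even without input noise. In the large-system limit with a unique state-evolution fixed point, the posterior mean suffices for all constellations if and only if the input noise is Gaussian. Finally, for equiprobable $q^2$-QAM with large $q$, we construct input noise of relative power $O(1/q)$ under which the posterior mean is almost useless. In large overdetermined systems at high SNR, the IO error rate is then $O(1/q)$, while every function of the posterior mean errs with probability at least $0.99$. The order $q$ of this ratio is the largest possible.

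## I. Introduction

We study the detection of a data vector $\mathbf s$ from

$$\mathbf y=\mathbf H\mathbf x+\mathbf n,\qquad \mathbf x=\mathbf s+\mathbf e. \tag{1}$$

The entries of $\mathbf s$ are i.i.d. copies of a symbol $S$, which takes each value $a$ in a finite constellation $\mathcal O\subset\mathbb C$, $|\mathcal O|\ge2$, with probability $p_a>0$. The input noise $\mathbf e$ has i.i.d. entries, distributed as a complex random variable $e$ of finite variance. The known $M\times N$ matrix $\mathbf H$ has i.i.d. $\mathcal{CN}(0,1/M)$ entries, and $\mathbf n$ has i.i.d. $\mathcal{CN}(0,N_0)$ entries with $N_0>0$. The quantities $\mathbf s,\mathbf e,\mathbf H,\mathbf n$ are independent. This is the additive case of the model in [1], and all of our results assume it.

**Definition 1.** In the *large-system limit*, $N\to\infty$ and $N/M\to\beta\in(0,\infty)$, while $N_0$ and the laws of $S$ and $e$ stay fixed.

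**Definition 2.** A *hard-soft detector* outputs $D(\mathbb E[s_1|\mathbf y,\mathbf H])$ for a Borel function $D:\mathbb C\to\mathcal O$, which may depend on the dimensions and on all distributions. Let $P_N^{\rm HS}$ be the smallest error probability of such a detector, and let $P_N^{\rm IO}$ be the smallest error probability of any function of $(\mathbf y,\mathbf H)$. The *hard-soft loss* is

$$\Delta_N=P_N^{\rm HS}-P_N^{\rm IO}\ge0 .$$

Both minima are attained, by the maximum a posteriori (MAP) rules for the respective observations.

The hard-soft assumption [1, Def. 4] requires the IO detector to be a hard-soft detector, and so implies $\Delta_N=0$. It is a hypothesis of both theorems on individual optimality in [1, Thms. 5 and 6]. Its validity beyond BPSK is posed there as an open problem.

### A. Two Examples

*1) QPSK:* On $(1,i,-1,-i)$, the posteriors $(0.4,0.2,0.3,0.1)$ and $(0.2,0.4,0.1,0.3)$ have the same mean and different MAP decisions. The issue is whether the channel produces such conflicts with positive probability, and whether they survive in large systems.

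*2) Rare jumps:* Moving posterior mass $\eta$ over a distance $L$ shifts the mean by $\eta L$. Rare, large impairments can therefore move the mean across many constellation points while the MAP decision remains reliable. A hard-soft detector suffers only if it cannot undo this shift.

### B. Contributions

We determine how far the hard-soft approach of [1] extends.

1. For equiprobable symbols and $M,N\ge2$, the assumption holds exactly for affinely independent constellations (Theorem 1).
2. In large systems with a unique fixed point, the loss vanishes for all constellations exactly when the input noise is Gaussian. For circularly-symmetric non-Gaussian noise, equiprobable 4-PAM has a positive limiting loss for every $\beta$ and $N_0$ (Theorem 3).
3. Equiprobable square QAM with at least 16 points has a positive limiting loss under every heavy-tailed Gaussian scale mixture (Theorem 4).
4. For equiprobable $q^2$-QAM, the worst-case ratio $P_N^{\rm HS}/P_N^{\rm IO}$ is of order $q$. This order is reached with $P_N^{\rm HS}$ close to one (Theorem 5).

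Our lower bounds cover all Borel functions $D$. Dropping the boundary and fixed-$D$ conditions of [1] therefore does not avoid them.

### C. Related Results

The hard-soft assumption appears in [1] and in its conference version [2]. It connects the IO error rate to the replica analysis of Guo and Verdú [3], which describes posterior means. Without input noise, that analysis predicts that the posterior mean converges to an invertible function of a hidden Gaussian statistic. The positive half of Theorem 3 follows this idea, using the mean parametrization of exponential families [4]. We are not aware of earlier converses or of lower bounds on $\Delta_N$.

Other characterizations of the Gaussian law rest on exponential location families [5] or on linearity of optimal estimators [6], [7]. Ours only asks that the posterior mean determine the MAP decision, by an arbitrary rule.

For real-valued systems, the replica predictions for mutual information and mean-square error were proved in [8], [9]. Posterior marginals are studied by a leave-one-out method in [10]. We need a complex-valued decoupling result in total variation, because weak convergence gives no lower bound for detectors that depend on $N$. Theorem 2 supplies this tool. Its proof uses the cavity method [11], Gaussianity of random projections [12], as in [8], and the formula for the derivative of the minimum mean-square error [13].

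### D. Notation

We identify $\mathbb C$ with $\mathbb R^2$ and write $\mathbf a\cdot\mathbf b=\mathrm{Re}(\mathbf a^{\rm H}\mathbf b)$. Affine notions and derivatives are real. We write $r\in\{1,2\}$ for the dimension of the affine hull of $\mathcal O$, and we regard posterior means as points of $\mathbb R^r$. The density of $\mathcal{CN}(0,v)$ is $\varphi_v$. *Gaussian* input noise may be non-circular or degenerate, which includes $e=0$. The error-vector magnitude is $\mathit{EVM}=\mathbb E|e|^2/\mathrm{Var}\,S$.

### E. Paper Outline

Section II treats finite systems and Section III the large-system limit. Section IV applies the results to QAM, and Section V concludes. Proofs are in the appendices.

## II. Hard-Soft Detection in Finite Systems

Our first result answers the question of [1] for equiprobable constellations. The proof is in Appendix B.

**Theorem 1.** *Let the symbols be equiprobable and let $M,N\ge2$. If $\mathcal O$ consists of two points or of three non-collinear points, then the hard-soft assumption holds, with a function $D$ that depends only on $\mathcal O$. For every other constellation, $\Delta_N>0$.*

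The conclusion does not depend on $N_0$ or on the law of $e$. Thus the hypotheses of [1, Thms. 5 and 6] fail for every equiprobable constellation with four or more points. An asymptotic argument would only need $\Delta_N\to0$, however, so we examine this weaker property next.

## III. Hard-Soft Detection in the Large-System Limit

### A. Reduction to a Scalar Channel

Consider the channel $z=X+w$, where $X=S+e$ and $w\sim\mathcal{CN}(0,v)$ is independent of $(S,e)$. The density $f_v$ of $e+w$ is positive and real-analytic, and it vanishes at infinity. The posterior mean of the symbol is

$$m_v(z)=\frac{\sum_a a\,p_af_v(z-a)}{\sum_a p_af_v(z-a)} .$$

Define $P^{\rm IO}(v)$, $P^{\rm HS}(v)$, and $\Delta(v)$ for this channel as in Definition 2. We call $v$ *regular* if the Jacobian of $m_v$ has rank $r$ somewhere. By analyticity, it then has rank $r$ almost everywhere.

Let $\Psi(v)=\mathbb E|X-\mathbb E[X|z]|^2$. The fixed points of the state evolution of AMPI form the set

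$$\mathcal F=\{v>0:\ v=N_0+\beta\Psi(v)\}.$$

By Lemma 8 in Appendix A, $\mathcal F$ is nonempty and compact. It is a single point for all $N_0$ when $\beta$ is small enough. If $\beta<1$, its elements are at most $N_0/(1-\beta)$.

**Theorem 2.** *Suppose that every $v\in\mathcal F$ is regular. In the large-system limit,*

$$\limsup P_N^{\rm IO}\le\max_{v\in\mathcal F}P^{\rm IO}(v),\qquad \liminf P_N^{\rm HS}\ge\min_{v\in\mathcal F}P^{\rm HS}(v),\qquad \liminf\Delta_N\ge\min_{v\in\mathcal F}\Delta(v),$$

*and these extrema are attained. If $\mathcal F=\{v\}$, then $P_N^{\rm IO}\to P^{\rm IO}(v)$ and $P_N^{\rm HS}\to P^{\rm HS}(v)$.*

The proof, in Appendix C, uses no replica assumption.

*Remark 1.* When $\mathcal F=\{v\}$, the state evolution of AMPI leads to the same scalar channel, and AMPI applies the MAP rule to its output. Our counterexamples concern the hard-soft assumption. They do not contradict the optimality of AMPI.

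### B. Optimality Conditions for Hard-Soft Detection

The following theorem identifies the input noise for which the assumption is asymptotically harmless. The proof is in Appendix D.

**Theorem 3.** *The following statements hold in the large-system limit.*

*(a) If $e$ is Gaussian, then $\Delta_N\to0$ for every constellation, prior, $\beta$, and $N_0$ for which $\mathcal F$ is a single point.*

*(b) Suppose that $e$ is not Gaussian. For almost every unit vector $u\in\mathbb C$ and $(\delta_1,\delta_2)\in\mathbb R^2$, the equiprobable constellation $\{0,\delta_1u,\delta_2u\}$ has $\liminf\Delta_N>0$ for every $\beta$ and almost every $N_0$.*

*(c) If $e$ is circularly symmetric and not Gaussian, then equiprobable 4-PAM of any spacing has $\liminf\Delta_N>0$ for every $\beta$ and every $N_0$.*

Since the fixed point is unique for small $\beta$, part (b) shows that the conclusion of (a) characterizes Gaussian input noise.

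*Remark 2.* This rigidity comes from the complex plane. In a real scalar channel, every log-concave noise density has a monotone likelihood ratio, and hence a monotone posterior mean. In the plane, avoiding a loss for all collinear triples forces $\nabla\log f_v$ to map lines into lines.

## IV. Application: QAM Constellations

The counterexamples in Theorem 3 are collinear. We now show that the loss also occurs for square QAM, and we determine how large it can be.

### A. Impulsive Input Noise

**Theorem 4.** *Let $e=\sqrt V Z$, where $Z\sim\mathcal{CN}(0,1)$ is independent of $V\ge0$ and $\mathbb EV<\infty$. Suppose that $\mathbb E\exp(c|e|)=\infty$ for all $c>0$. Then every equiprobable square QAM constellation with at least 16 points has $\liminf\Delta_N>0$ for every $\beta$ and $N_0$.*

The proof is in Appendix E. The theorem covers circular Student-$t$ noise of finite variance. It also covers circular Gaussian noise contaminated by an arbitrarily small fraction of such noise.

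### B. Worst-Case Input Noise

**Theorem 5.** *Consider equiprobable square QAM with $q^2$ points.*

*(a) For all dimensions, all $N_0$, and all input noise, $P_N^{\rm HS}\le3q\,P_N^{\rm IO}$.*

*(b) For every $\epsilon\in(0,1)$ there is a constant $C$ with the following property. For every sufficiently large $q$, there exist a bounded, zero-mean input noise with $\mathit{EVM}\le C/q$ and a number $v_0>0$ such that*

$$\limsup P_N^{\rm IO}\le \frac Cq\qquad\text{and}\qquad\liminf P_N^{\rm HS}\ge1-\epsilon$$

*whenever $\beta<1$ and $N_0\le(1-\beta)v_0$.*

The construction, given in Appendix F, uses rare jumps whose direction is correlated with a small offset. The posterior mean becomes a steep sawtooth, so that many different symbols produce the same mean.

## V. Conclusion

We have shown that, for equiprobable symbols and $M,N\ge2$, the hard-soft assumption extends from two-point constellations only to non-collinear triples. Under a unique fixed point, its asymptotic form holds for all constellations only if the input noise is Gaussian. For other input noise, the posterior mean can be nearly useless for detection even when the IO detector is nearly error-free. An optimality proof for general input noise must therefore track more than the posterior mean of the symbol.

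We have not classified nonuniform priors in finite systems. We also have not determined the loss under Gaussian input noise when several fixed points coexist.

## Appendix A: Auxiliary Lemmas

**Lemma 6.** *Let $m:\mathbb R^k\to\mathbb R^r$ be smooth, let $A\subset\mathbb R^k$ be open, and let $D$ be Borel. If $D\circ m=a$ almost everywhere on $A$, then $D=a$ almost everywhere on $m(A)$.*

*Proof.* The critical values of $m$ are null by Sard's theorem. The regular points in $A$ are covered by countably many boxes on which $m$ is a coordinate projection in suitable smooth coordinates. Apply Fubini's theorem on each box. ∎

An optimal detector agrees almost everywhere with the MAP decision wherever that decision is unique. Lemma 6 thus gives the following *overlap criterion*. If two different symbols are the unique MAP decisions on open sets $A$ and $A'$, and $m_v(A)\cap m_v(A')$ has positive measure in $\mathbb R^r$, then $\Delta(v)>0$.

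The next lemma is a simple case of known results on induced measures [14].

**Lemma 7.** *Let $\Omega\subset\mathbb R^2$ be open. Suppose that $C^1$ maps $m_k:\Omega\to\mathbb R^r$ converge to $m$ locally uniformly, together with their Jacobians, and that the Jacobian of $m$ has rank $r$ almost everywhere. If $\rho_k\to\rho$ in $L^1(\Omega)$, then the image of $\rho_k\,dz$ under $m_k$ converges in total variation to the image of $\rho\,dz$ under $m$.*

*Proof.* Taking images does not increase total variation. By approximation and a partition of unity, we may assume that $\rho_k=\rho$ is continuous and supported inside a small disc on which the rank is $r$. If $r=1$, append a coordinate function to all the maps to make the rank two, and project it out afterwards.

On a small enough disc, $m$ and all $m_k$ with large $k$ are diffeomorphisms. The image densities, given by the change-of-variables formula, converge pointwise. They are uniformly bounded and have uniformly bounded supports, so they converge in $L^1$. ∎

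**Lemma 8.** *The function $\Psi$ is nondecreasing and Lipschitz, and $\Psi(v)\le\min\{v,\mathrm{Var}\,X\}$.*

*Proof.* Monotonicity follows by adding independent noise. The upper bound follows from the estimators $z$ and $\mathbb EX$.

For $v<v'\le3v/2$, use at noise level $v'$ the estimator that is optimal at level $v$. At level $v$, its error has fourth moment $\mathbb E|w-\mathbb E[w|z]|^4\le16\,\mathbb E|w|^4=32v^2$. Moreover,

$$\mathbb E\left(\frac{\varphi_{v'}(w)}{\varphi_v(w)}-1\right)^2=\frac{(v'-v)^2}{v'(2v-v')}\le\frac{4(v'-v)^2}{3v^2}.$$

A change of measure and the Cauchy–Schwarz inequality give $\Psi(v')-\Psi(v)\le7(v'-v)$. ∎

## Appendix B: Proof of Theorem 1

### A. Proof Outline

If $\mathcal O$ is affinely independent, the posterior probabilities are the barycentric coordinates of the posterior mean. Selecting the largest coordinate defines $D$, and its decision regions are polyhedral.

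Now let $\mathcal O$ be affinely dependent. We construct two open sets of channel matrices that produce the same means with different decisions. By translation, assume $\mathbb ES=\mathbb Ee=0$. Let $\mathcal A$ be the real span of $\mathcal O$, and let $\Sigma$ be the covariance matrix of $S$, which is invertible on $\mathcal A$. The posterior probabilities

$$\pi_a\propto\mathbb E\big[\exp(-\|\mathbf y-\mathbf H\mathbf x\|^2/N_0)\,\big|\,s_1=a\big],$$

where the expectation is over $\mathbf x$, are continuous in $(\mathbf y,\mathbf H)$ and smooth in $\mathbf y$.

### B. Two Expansions of the Posterior

Let $k$ be the density of $x_2+n_1$. It is positive and has bounded derivatives of every order. Fix $c,w\in\mathbb C$. For small $t>0$, take

$$\mathbf h_1=t(c,1,0,\dots,0)^{\rm T},\qquad\mathbf h_2=(1,0,\dots,0)^{\rm T},\qquad\mathbf y=(w,y_2,0,\dots,0)^{\rm T},$$

and set the other columns of $\mathbf H$ to zero. Then $\pi_a\propto\mathbb E\,\Phi(t(a+e))$, where

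$$\Phi(u)=k(w-cu)\exp(-|y_2-u|^2/N_0).$$

Given $b\in\mathcal A$, choose $y_2$ so that $\nabla\log\Phi(0)=tb$. The quadratic term of $\log\Phi$ at zero does not depend on $y_2$ and equals

$$B(u)=\tfrac12\nabla^2\log k(w)[cu,cu]-|u|^2/N_0 .$$

The second-order Taylor remainder of $\Phi$ is $O(\min\{|u|^2,|u|^3\})$. Dominated convergence gives, uniformly for bounded $b$,

$$\mathbb E\,\Phi(t(a+e))/\Phi(0)=1+t^2\big(b\cdot a+B(a)+\mathbb EB(e)\big)+o(t^2).$$

Let $\rho$ be the residual of the least-squares fit of $B$ by affine functions on $\mathcal O$. After normalizing and shifting $b$ by a constant, we obtain

$$|\mathcal O|\,\pi_a=1+t^2\big(b\cdot a+\rho(a)\big)+o(t^2). \tag{2}$$

For the second family, take $\mathbf h_1=(0,t^2,0,\dots,0)^{\rm T}$, all other columns zero, and $\mathbf y=(0,N_0b/2,0,\dots,0)^{\rm T}$. A first-order expansion gives

$$|\mathcal O|\,\pi_a=1+t^2\,b\cdot a+o(t^2). \tag{3}$$

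Since $\rho$ is orthogonal to affine functions, the posterior mean is $t^2\Sigma b+o(t^2)$ in both families.

### C. Choice of $c$ and $w$

We claim that $c$ and $w$ can be chosen so that some vertex $a_*$ of the convex hull of $\mathcal O$ does not maximize $\rho$.

Suppose first that $\mathcal O$ does not lie on a circle. For $c=0$ we have $\rho(a)=\text{const}-|a-a_0|^2/N_0$ for some $a_0$. If all vertices maximized $\rho$, they would be equidistant from $a_0$. Any other point of $\mathcal O$ would be strictly closer to $a_0$, contradicting maximality. Hence $\mathcal O$ would lie on a circle, which we excluded.

Suppose next that $\mathcal O$ lies on a circle. All its points are vertices and $\rho$ has mean zero, so it suffices to obtain $\rho\ne0$. If $\nabla^2\log k$ were a multiple of the identity at every point, then $\log k$ would be quadratic. This is impossible by Cramér's decomposition theorem, because $S$ is not Gaussian. Hence, for some $w$ and some $\kappa\ne0$, the form $B(u)$ equals $\mathrm{Re}(\kappa c^2u^2)$ plus a multiple of $|u|^2$.

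The function $|a|^2$ is affine on $\mathcal O$. If $\rho=0$ for every $c$, then $\mathrm{Re}\,a^2$ and $\mathrm{Im}\,a^2$ are affine on $\mathcal O$ as well. The affine functions on $\mathcal O$ then form an algebra that separates points, so every function on $\mathcal O$ is affine. This contradicts affine dependence and proves the claim.

### D. Completion of the Proof

Choose a small generic $b_0\in\mathcal A$ such that $b_0\cdot a$ is uniquely maximized at $a_*$. Then $b_0\cdot a+\rho(a)$ is uniquely maximized at some $a'\ne a_*$. Both properties persist on a closed ball $\mathcal B\subset\mathcal A$ around $b_0$, of radius $\delta$ say.

Fix $t$ so small that the following hold for all $b\in\mathcal B$:

- The unique MAP decisions in (2) and (3) are $a'$ and $a_*$, respectively.
- In both families, $t^{-2}\Sigma^{-1}$ times the posterior mean is at distance less than $\delta/2$ from $b$.

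By compactness, these properties persist for all $\mathbf H$ in open neighborhoods of the two matrices. Let $\mathcal B'$ be the ball of radius $\delta/2$ around $b_0$. By Brouwer's fixed-point theorem, for each such $\mathbf H$ the posterior means cover $t^2\Sigma\mathcal B'$ as $b$ ranges over $\mathcal B$.

Suppose that $\Delta_N=0$. The pair $(\mathbf y,\mathbf H)$ has a positive density. Hence each neighborhood contains a matrix for which the optimal $D$ returns a MAP decision for almost every $\mathbf y$. Lemma 6 gives both $D=a'$ and $D=a_*$ almost everywhere on $t^2\Sigma\mathcal B'$, a contradiction. ∎

## Appendix C: Proof of Theorem 2

### A. Proof Outline

We write the channel of the first user exactly as a scalar channel with a random noise density. We then show that this density is asymptotically Gaussian, with variance in $\mathcal F$.

Let $\mathbf h$ be the first column of $\mathbf H$, let $\mathbf H^\circ$ contain the other columns, and put $\mathbf y^\circ=\mathbf y-x_1\mathbf h$. The bracket $\langle\cdot\rangle$ averages over independent samples $\mathbf n',\mathbf n''$ from the conditional law of $\mathbf n$ given $(\mathbf y^\circ,\mathbf H^\circ)$. The true noise $\mathbf n$ is one more such sample, and $(\mathbf h,s_1,e_1)$ is independent of all these variables. Define

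$$\hat{\mathbf n}=\langle\mathbf n'\rangle,\qquad Q=\frac{\|\hat{\mathbf n}\|^2}{M},\qquad\tau=\frac Q{N_0^2},\qquad\zeta=\frac{\mathbf h^{\rm H}\hat{\mathbf n}}{N_0\tau}.$$

Here $Q>0$ almost surely, because $\hat{\mathbf n}$ is proportional to the gradient of the nonconstant analytic function $\log p(\mathbf y^\circ|\mathbf H^\circ)$. For $t\in\mathbb C$, let

$$\Lambda(t)=\frac{p(\mathbf y^\circ+t\mathbf h|\mathbf H^\circ)}{p(\mathbf y^\circ|\mathbf H^\circ)}=\langle K_t\rangle,\qquad K_t=\exp\left(-\frac{2\,t\cdot\mathbf h^{\rm H}\mathbf n'+|t|^2\|\mathbf h\|^2}{N_0}\right),$$

and let $G_N=\Lambda/\int\Lambda$.

Decompose $\mathbf y^\circ=\mathbf y^\perp+w\mathbf h$ with $\mathbf h^{\rm H}\mathbf y^\perp=0$. Observing $(\mathbf y,\mathbf H)$ is equivalent to observing $\omega=(\mathbf y^\perp,\mathbf H)$ and $x_1+w$. The pair $(\omega,w)$ is independent of $(s_1,e_1)$. If $g_\omega$ is the density of $w$ given $\omega$, then $G_N=g_\omega(w+\cdot)$.

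Completing the square in $K_t$ shows that $G_N$ is a mixture of Gaussian densities of variance $N_0/\|\mathbf h\|^2$. Since $\|\mathbf h\|\to1$ in probability, $G_N$ and its first two derivatives are bounded by a constant with probability tending to one.

**Lemma 9.** *In probability, $\|G_N-\varphi_{1/\tau}(\zeta+\cdot)\|_1\to0$ and $\mathrm{dist}(1/\tau,\mathcal F)\to0$.*

### B. Proof of Lemma 9

*Step 1: Overlaps.* Consider any real channel $Y=U+Z$ in $\mathbb R^k$, where $Z$ is standard normal and independent of $U$. Put $\varepsilon=Z-\mathbb E[Z|Y]$ and $V=\mathrm{Cov}(Z|Y)$. Differentiating Bayes' formula shows that, for fixed $U$, the Jacobian of $\varepsilon$ with respect to $Z$ is $V$. Both $\varepsilon$ and $V$ have moments of all orders. Gaussian integration by parts, followed by conditioning on $Y$, gives

$$\mathbb E\big[\|\varepsilon\|^2(\|Z\|^2-k)\big]=2\,\mathbb E[Z^{\rm T}V\varepsilon]=2\,\mathbb E\,\mathrm{tr}\,V^2 .$$

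We have $\mathbb E\|\varepsilon\|^4\le16\,\mathbb E\|Z\|^4=O(k^2)$ and $\mathrm{Var}\|Z\|^2=2k$. By Cauchy–Schwarz, $\mathbb E\,\mathrm{tr}\,V^2=O(k^{3/2})$, uniformly in the law of $U$.

Apply this with $k=2M$, conditionally on $\mathbf H^\circ$. The real conditional covariance $\mathbf C$ of $\mathbf n$ satisfies $\mathbb E\|\mathbf C\|_F^2=O(M^{3/2})$. Therefore

$$\mathbb E\big[(\mathbf n'-\hat{\mathbf n})\cdot(\mathbf n''-\hat{\mathbf n})\big]^2=O(M^{3/2}),\qquad \mathbb E|\hat{\mathbf n}\cdot(\mathbf n'-\hat{\mathbf n})|\le\mathbb E\big[\|\hat{\mathbf n}\|\,\|\mathbf C\|_F^{1/2}\big]=O(M^{7/8}).$$

Together with the law of large numbers, this gives, in probability,

$$\frac{\|\mathbf n'\|^2}M\to N_0,\qquad\frac{\mathbf n'\cdot\mathbf n''}M-Q\to0,\qquad\frac{\mathbf n'\cdot\hat{\mathbf n}}M-Q\to0. \tag{4}$$

*Step 2: Tightness.* The variable $\tau$ is tight because $\mathbb EQ\le N_0$. Next, $\mathbf n\cdot\mathbf y^\circ/M\to N_0$ in $L^1$, and conditioning gives $\hat{\mathbf n}\cdot\mathbf y^\circ/M\to N_0$ in $L^1$. Since $\|\mathbf y^\circ\|^2/M$ has bounded mean, Cauchy–Schwarz shows that $1/\tau$ is tight. Given $(\mathbf y^\circ,\mathbf H^\circ)$, we have $\zeta\sim\mathcal{CN}(0,1/\tau)$, so $\zeta$ is tight too.

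Finally, $w=\mathbf h^{\rm H}\mathbf y^\circ/\|\mathbf h\|^2$ is tight. Comparing $w$ with a second sample from $g_\omega$ yields

$$\mathbb E\int_{|t|>T}G_N(t)\,dt\le2\,\mathbb P(|w|>T/2). \tag{5}$$

*Step 3: Gaussian approximation.* Put $\kappa=|t|^2/N_0^2$ and

$$A=\big\langle\exp(-2\,t\cdot\mathbf h^{\rm H}\mathbf n'/N_0)\big\rangle,\qquad A_0=\exp\big(-2\,t\cdot\mathbf h^{\rm H}\hat{\mathbf n}/N_0+\kappa(N_0-Q)\big).$$

Integration over $\mathbf h$ gives

$$\begin{aligned}\mathbb E_{\mathbf h}A^2&=\big\langle\exp(\kappa\|\mathbf n'+\mathbf n''\|^2/M)\big\rangle,\\ \mathbb E_{\mathbf h}AA_0&=\big\langle\exp\big(\kappa\|\mathbf n'+\hat{\mathbf n}\|^2/M+\kappa(N_0-Q)\big)\big\rangle,\\ \mathbb E_{\mathbf h}A_0^2&=\exp\big(2\kappa(N_0+Q)\big).\end{aligned}$$

By (4), the three exponents differ by terms that vanish in probability. For every fixed $c$ we have $\mathbb E\exp(c\|\mathbf n\|^2/M)\to\exp(cN_0)$. With Jensen's inequality, this makes the exponentials uniformly integrable for large $M$. Hence $\mathbb E(A-A_0)^2\to0$, uniformly for bounded $t$.

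Since $\Lambda(t)=A\exp(-|t|^2\|\mathbf h\|^2/N_0)$, it follows that for every $T$,

$$\int_{|t|\le T}\left|\Lambda(t)-\frac{\varphi_{1/\tau}(\zeta+t)}{\varphi_{1/\tau}(\zeta)}\right|dt\to0\quad\text{in probability.}$$

By (5) and the tightness of $(\tau,1/\tau,\zeta)$, both $G_N$ and $\varphi_{1/\tau}(\zeta+\cdot)$ put nearly all their mass on a large fixed disc, with high probability. Normalizing proves the first claim. The convergence also holds in the supremum norm, because the Lipschitz constants of both densities are tight.

*Step 4: The overlap in the full system.* Draw $\mathbf x^*$ from the posterior given $(\mathbf y,\mathbf H)$. Set

$$\mathbf n^*=\mathbf y-\mathbf H\mathbf x^*,\qquad t=x_1-x_1^*,\qquad R=\mathbf n\cdot\mathbf n^*/M .$$

We show that $R-Q\to0$ in probability. Write $\mathbf n^*=\mathbf n'+t\mathbf h$. Given $(\mathbf x,\mathbf n,\mathbf H)$, the law of $(x_1^*,\mathbf n')$ is the product of the prior $P_X$ and the bracket law, reweighted by $K_t/Z_N$. Here $Z_N=\int\Lambda(x_1-x)\,P_X(dx)$. Jensen's inequality gives

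$$\log\Lambda(t)\ge-\big(2|t||\mathbf h^{\rm H}\hat{\mathbf n}|+|t|^2\|\mathbf h\|^2\big)/N_0,$$

so $1/Z_N$ is tight.

Before reweighting, the event $|\mathbf n\cdot\mathbf n'/M-Q|>\delta$ has vanishing probability by (4). Also, $\mathbb E\langle K_t^2\rangle$ is bounded for $|t|\le T$ and large $M$. By Cauchy–Schwarz and the tightness of $1/Z_N$, the intersection of this event with $\{|t|\le T\}$ has vanishing probability after reweighting too. Both $x_1$ and $x_1^*$ have law $P_X$, so $t$ is tight. As $\mathbf h^{\rm H}\mathbf n/M\to0$, we conclude that $R-Q\to0$.

*Step 5: The fixed-point equation.* We have $\mathbf n^*-\mathbf n=\mathbf H(\mathbf x-\mathbf x^*)$. For any bounded Lipschitz function $\chi$, exchangeability of the users gives

$$\mathbb E\big[\chi(R)(R-\|\mathbf n\|^2/M)\big]=\frac NM\,\mathbb E\big[\chi(R)\,t\cdot\mathbf h^{\rm H}\mathbf n\big].$$

The integrands are bounded in $L^{3/2}$, because $t$ is bounded in $L^2$ and $\mathbf h^{\rm H}\mathbf n$ in $L^6$. By Step 4, we may replace $R$ by $Q$ at a cost of $o(1)$. Conditioning on $(\mathbf y^\circ,\mathbf H,x_1,x_1^*)$ then replaces $\mathbf h^{\rm H}\mathbf n$ by $\mathbf h^{\rm H}\hat{\mathbf n}=N_0\tau\zeta$. Thus

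$$\mathbb E\big[\chi(Q)\,(Q-N_0-\beta N_0\tau\,\zeta\cdot t)\big]\to0. \tag{6}$$

Take any subsequence along which $\tau$ converges in law. The conditional law of $x_1^*$ is proportional to $G_N(x_1-x)P_X(dx)$. By Step 3, the limit of $(\zeta,x_1,x_1^*)$ given $\tau$ is $(\zeta,X,X^*)$, where $z=X+\zeta$ is the scalar channel with $v=1/\tau$ and $X^*$ is a posterior sample given $z$. In this channel,

$$\mathbb E[\zeta\cdot(X-X^*)]=-\mathbb E[X\cdot(X-X^*)]=-\Psi(v).$$

Since $\chi$ is arbitrary, (6) shows that the limit satisfies $N_0^2\tau-N_0+\beta N_0\tau\Psi(1/\tau)=0$ almost surely. Dividing by $N_0\tau$ gives $1/\tau\in\mathcal F$. ∎

### C. Completion of the Proof

For a probability density $g$, consider the scalar channel with $w\sim g$. Let $P^{\rm IO}(g)$ be its IO error probability, and let $\nu_g$ be the law of $(S,\mathbb E[S|z])$. Translating $g$ changes neither. By the exact representation in the outline, $P_N^{\rm IO}=\mathbb EP^{\rm IO}(G_N)$, and the law of $(s_1,\mathbb E[s_1|\mathbf y,\mathbf H])$ is $\mathbb E\nu_{G_N}$.

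Suppose that $g_k\to\varphi_v$ in $L^1$, that $v$ is regular, and that the $g_k$ and their first two derivatives are uniformly bounded. By the Arzelà–Ascoli theorem, $g_k$ and $\nabla g_k$ converge locally uniformly. These convergences survive convolution with the law of $e$, so the posterior means converge locally in $C^1$. Applying Lemma 7 to each symbol gives $\nu_{g_k}\to\nu_{\varphi_v}$ in total variation. The $L^1$ convergence gives $P^{\rm IO}(g_k)\to P^{\rm IO}(v)$. In particular, $P^{\rm IO}$ and $P^{\rm HS}$ are continuous on $\mathcal F$.

Let $v_N$ be the smallest point of $\mathcal F$ nearest to $1/\tau$. Lemma 9, the preceding paragraph, and the compactness of $\mathcal F$ imply

$$P_N^{\rm IO}=\mathbb EP^{\rm IO}(v_N)+o(1),\qquad\mathbb E\big\|\nu_{G_N}-\nu_{\varphi_{v_N}}\big\|_{\rm TV}\to0 .$$

The second relation controls all functions $D$ at once. It gives $P_N^{\rm HS}\ge\mathbb EP^{\rm HS}(v_N)-o(1)$, with equality up to $o(1)$ when $\mathcal F$ is a single point. The theorem follows. ∎

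## Appendix D: Proof of Theorem 3

### A. Gaussian Input Noise

Let $\Sigma$ be the real covariance matrix of $e+w$, which is invertible. The scalar posterior has the form $\pi_a(z)\propto c_a\exp(a\cdot\Sigma^{-1}z)$. The sum of the two Kullback–Leibler divergences between $\pi(z)$ and $\pi(z')$ equals

$$\big(m_v(z)-m_v(z')\big)\cdot\Sigma^{-1}(z-z').$$

Hence the mean determines the posterior, and $\Delta(v)=0$. The Jacobian $\mathrm{Cov}(S|z)\Sigma^{-1}$ has rank $r$, so $v$ is regular. Theorem 2 proves (a).

For the rest of this appendix, $e$ is not Gaussian. Dividing characteristic functions shows that no $f_v$ is Gaussian either.

### B. A Rigidity Lemma

The following lemma is a differential version, for gradient maps, of the classical fact that maps preserving lines are projective.

**Lemma 10.** *Let $\psi:\mathbb R^2\to\mathbb R$ be real-analytic and tend to infinity at infinity. If $\det(\partial_u\nabla\psi,\partial_u^2\nabla\psi)=0$ at every point and for every $u\in\mathbb R^2$, then $\psi$ is quadratic.*

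*Proof.* For all small $b$, the function $\psi(z)-b\cdot z$ has a local minimum. Thus the range of $\nabla\psi$ has nonempty interior. By Sard's theorem, the Hessian $A$ is invertible on a nonempty open set.

At a point of this set, let $T$ be the third derivative of $\psi$. By hypothesis, $A^{-1}T(u,u,\cdot)$ is parallel to $u$. Its coordinates are quadratic forms $Q_1,Q_2$ with $u_1Q_2=u_2Q_1$, so it equals $\lambda(u)u$ for a linear form $\lambda$. Polarization gives

$$2T(u,u',u'')=\lambda(u)A(u',u'')+\lambda(u')A(u,u'').$$

The left side is symmetric in $u'$ and $u''$, and $A$ is invertible. Hence $\lambda(u')u''=\lambda(u'')u'$ for all $u',u''$, which forces $\lambda=0$. So $T$ vanishes on an open set, and by analyticity everywhere. ∎

### C. General Non-Gaussian Input Noise

Fix $v$ and put $\psi=-\log f_v$. Consider a collinear triple of distinct points, none of which is the midpoint of the other two. Call $z$ a *witness* if, for some labeling $a,a',a''$ of the triple,

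$$\psi(z-a)=\psi(z-a')<\psi(z-a''),$$

and the gradients of $\psi$ at these three arguments are not collinear.

*A witness implies a loss.* At a witness, the two log-likelihood ratios have independent gradients. The posterior is therefore a local diffeomorphism onto an open subset of the probability simplex, and $v$ is regular. On the line $\pi_a=\pi_{a'}$, the mean is $(1-\pi_{a''})(a+a')/2+\pi_{a''}a''$, which is not constant. The level lines of the mean thus cross this decision boundary. The means on its two sides share an interval, and the overlap criterion gives $\Delta(v)>0$.

*Almost every triple has a witness.* By Lemma 10, there is a point $z_0$ at which the cubic form $u\mapsto\det(\partial_u\nabla\psi,\partial_u^2\nabla\psi)$ is not identically zero. Hence, for all but finitely many unit vectors $u$, the analytic curve $\gamma(t)=\nabla\psi(z_0+tu)$ lies in no line. Fix such a $u$ and put $\ell(t)=\psi(z_0+tu)$.

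For almost every $d$, the equation $\ell(t)=\ell(t+d)$ implies $\ell'(t)\ne\ell'(t+d)$. Indeed, only countably many pairs have both derivatives equal to zero. Where $\ell'(t+d)\ne0$, the equation locally defines a smooth function $d(t)$, and equality of the derivatives means $d'(t)=0$. The remaining exceptional values of $d$ are thus critical values of countably many smooth functions, and so form a null set.

Fix a non-exceptional $d\ne0$. Since $\ell$ is analytic and not periodic, only countably many $t$ satisfy $\ell(t)=\ell(t+d)$. For each of them $\gamma(t)\ne\gamma(t+d)$, because $u\cdot\gamma=\ell'$. By analyticity, only countably many $d'$ either satisfy $\ell(t+d')=\ell(t)$ or make $\gamma(t),\gamma(t+d),\gamma(t+d')$ collinear.

Apply Fubini's theorem to each ordering of the triple. For almost every $(\delta_1,\delta_2)$, every likelihood tie on the line $z_0+\mathbb Ru$ involves exactly two symbols and has non-collinear gradients. Each symbol is a MAP decision somewhere on this line, since $\ell$ attains its minimum. By connectedness, the largest likelihood is tied at some point of the line. That point is a witness.

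*Conclusion.* By the implicit function theorem, the set of $(v,u,\delta_1,\delta_2)$ with a witness is open. We have shown that its complement is null for each fixed $v$. By Fubini's theorem, for almost every triple the set $\mathcal N$ of variances without a witness is null.

For given $\beta$, the set $\mathcal F$ meets $\mathcal N$ only if $N_0$ lies in the image of $\mathcal N$ under $v\mapsto v-\beta\Psi(v)$. This map is Lipschitz by Lemma 8, so the image is null. Theorem 2 proves (b).

### D. Circularly-Symmetric Input Noise

By Theorem 2, it suffices to show that every $v>0$ is regular and has $\Delta(v)>0$. After scaling, rotating, and translating, take $\mathcal O=\{\frac12,-\frac12,-\frac32,-\frac52\}$. Averaging over the phase of $e$ gives $f_v(z)=g(|z|^2)$, where

$$g(u)=\exp(-u/v)\,\Gamma(u),\qquad\Gamma(u)=\frac1{\pi v}\sum_{k\ge0}\frac{\mathbb E\big[|e|^{2k}\exp(-|e|^2/v)\big]}{v^{2k}(k!)^2}\,u^k .$$

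The function $\Gamma$ is entire with nonnegative coefficients, so

$$|\Gamma(u)|\le\Gamma(|u|),\qquad u\in\mathbb C. \tag{7}$$

For $z=iy$ and $u=y^2+\frac14$, the four likelihoods are $g(u)$, $g(u)$, $g(u+2)$, and $g(u+6)$. Near the largest maximizer of $g$ on $[\frac14,\infty)$, choose a compact interval $I\subset(\frac14,\infty)$ on which $g'\ne0$ and $g(u)>\max\{g(u+2),g(u+6)\}$. The corresponding segment of the positive imaginary axis separates the MAP regions of $\frac12$ and $-\frac12$.

If $m_v$ is not constant on this segment, then $v$ is regular. By continuity, the means on the two sides of the segment share an interval, so $\Delta(v)>0$. It remains to exclude that $m_v$ equals a constant $-\mu$ there. In that case

$$\mu=\frac{\frac32g(u+2)+\frac52g(u+6)}{2g(u)+g(u+2)+g(u+6)}\in(0,1),\qquad u\in I .$$

By analyticity, for all $u\in\mathbb C$,

$$2\mu\,g(u)=(\tfrac32-\mu)\,g(u+2)+(\tfrac52-\mu)\,g(u+6).$$

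Let $\rho>0$ solve $2\mu=(\frac32-\mu)\rho+(\frac52-\mu)\rho^3$, and put $P(u)=\rho^{-u/2}g(u)$. Then, for some $\alpha\in(0,1)$,

$$P(u)=(1-\alpha)P(u+2)+\alpha P(u+6).$$

Fix $u\ge0$ and let $c_n=P(u+2n)>0$. The recurrence shows that $c_n+\alpha(c_{n+1}+c_{n+2})$ does not depend on $n$, so $(c_n)$ is bounded. The characteristic polynomial is $(\lambda-1)(\alpha\lambda^2+\alpha\lambda+1)$, and its two non-real roots have modulus $\alpha^{-1/2}>1$. Hence $(c_n)$ is constant, and the entire function $P$ has period 2.

Write $\Gamma(u)=\exp(\kappa u)P(u)$ with $\kappa$ real. Apply (7) at $u+2n$ and let $n\to\infty$. Since $|u+2n|-\mathrm{Re}(u+2n)\to0$, we obtain $|P(u)|\le\max_{[0,2]}P$ for every complex $u$. By Liouville's theorem, $P$ is constant. Then $g$ is an exponential and $f_v$ is Gaussian, a contradiction. This proves (c). ∎

## Appendix E: Proof of Theorem 4

Center the constellation and fix $v>0$. The density $f_v=\mathbb E\varphi_{V+v}$ has the form $f(|z|)$ with $f'<0$ on $(0,\infty)$. The MAP decision is therefore the nearest constellation point. By symmetry $m_v(0)=0$, and the Jacobian of $m_v$ at zero is

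$$\sum_{a\ne0}\pi_a(0)\,\frac{-f'(|a|)}{|a|f(|a|)}\,aa^{\rm T}.$$

This matrix is positive definite, so $v$ is regular. Moreover, $m_v$ maps a small disc around zero onto a neighborhood $\mathcal B$ of zero. No corner of the constellation is a MAP decision on this disc. Suppose that $\Delta(v)=0$. Applying Lemma 6 to each decision region in the disc shows that the optimal $D$ is almost nowhere a corner on $\mathcal B$.

Let $R=\max_a|a|$. There are $\rho_k\to\infty$ with $f(\rho_k+2R+2)/f(\rho_k)\to1$. Otherwise $f$ would decay exponentially, and $|e|$ would have a finite exponential moment.

Let $A_k$ be the open unit disc centered on a diagonal of the constellation, at distance $\rho_k+R+1$ from the origin. On $A_k$, all distances $|z-a|$ lie in $[\rho_k,\rho_k+2R+2]$. The posterior thus tends to the uniform distribution, and $m_v(A_k)\subset\mathcal B$ for large $k$. The set $m_v(A_k)$ has positive measure because $v$ is regular. For large $k$, the unique MAP decision on $A_k$ is a corner, so Lemma 6 gives a contradiction.

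Hence $\Delta(v)>0$ for every $v$, and Theorem 2 applies. ∎

## Appendix F: Proof of Theorem 5

After scaling and translating, take $\mathcal O=\{0,\dots,q-1\}^2$. Then $\mathrm{Var}\,S=(q^2-1)/6$.

### A. Upper Bound

Let $D$ select the nearest constellation point, and let $\delta$ be the conditional error probability of the MAP decision. The posterior mean is within distance $\sqrt2\,q\delta$ of that decision. If $\delta<1/(3q)$, this distance is less than $1/2$, and $D$ returns the MAP decision. Otherwise, the conditional error probability of $D$ is at most $1\le3q\delta$. Averaging proves (a).

### B. Construction of the Input Noise

Set $K=4/\sqrt\epsilon$, $L=\lfloor\epsilon q/8\rfloor$, and $\eta=K/(2L)$. Take $q$ so large that $L\ge K$. Let $e=U+J$, where the coordinate pairs $(U_1,J_1)$ and $(U_2,J_2)$ are i.i.d., $U_1$ is uniform on $(-\frac12,\frac12)$, and

$$\mathbb P(J_1=0\,|\,U_1)=1-\eta,\qquad\mathbb P(J_1=\pm L\,|\,U_1)=\eta\big(\tfrac12\pm U_1\big).$$

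Then $\mathbb E[J|U]=KU$. The noise is bounded, has mean zero, and satisfies

$$\mathbb E|e|^2=2\Big(\frac1{12}+\frac K6+\frac{KL}2\Big)\le2KL .$$

Thus $\mathit{EVM}=O(1/q)$, with a constant that depends only on $\epsilon$.

### C. The Scalar Channel with $v=0$

Let $\Omega$ be the union of the open unit squares centered at the points $j\in\{L,\dots,q-1-L\}^2$. At a point $j+u$ of such a square, the joint density of $\{S=a\}$ and $X$ is $q^{-2}\,\mathbb P(J=j-a\,|\,U=u)$. Every possible value of $j-J$ lies in $\mathcal O$. Hence $X$ has density $q^{-2}$ on $\Omega$, and

$$m_0(j+u)=j-Ku,\qquad\mathbb P(X\notin\Omega)\le\frac{4L}q\le\frac\epsilon2 .$$

For each $a$, a change of variables shows that the measure $\mathbb P(S=a,\,X\in\Omega,\,m_0(X)\in\cdot)$ has density at most

$$\frac1{q^2K^2}\sum_{k}\sup_u\mathbb P(J=k\,|\,U=u)=\frac{(1+\eta)^2}{q^2K^2}\le\frac{\epsilon}{4q^2}.$$

These measures are supported in the convex hull of $\mathcal O$, whose area is less than $q^2$. The decision regions of any $D$ partition that hull. Therefore

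$$\mathbb P\big(D(m_0(X))=S,\ X\in\Omega\big)\le\epsilon/4\qquad\text{for every }D. \tag{8}$$

### D. Completion of the Proof

The density $f_0$ of $e$ is bounded, and it is a polynomial on each open unit square with integer center. As $v\to0$, we thus have $f_v\to f_0$ in $L^1$ and locally in $C^1$ on these squares. It follows that $m_v\to m_0$ locally in $C^1$ on $\Omega$. The Jacobian of $m_0$ is $-K$ times the identity, so all small $v$ are regular. Lemma 7 and (8) give

$$\liminf_{v\to0}P^{\rm HS}(v)\ge1-\frac\epsilon4-\frac\epsilon2 .$$

On the other hand, rounding $z$ to the nearest constellation point errs with probability at most $\mathbb P(J\ne0)+o(1)\le K/L+o(1)$.

Hence there is a $v_0>0$ such that every $v\le v_0$ is regular and satisfies $P^{\rm HS}(v)\ge1-\epsilon$ and $P^{\rm IO}(v)\le2K/L=O(1/q)$. If $\beta<1$ and $N_0\le(1-\beta)v_0$, then $\mathcal F\subset(0,v_0]$. Theorem 2 proves (b). ∎
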